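# SEQUENTIAL DESIGN OF EXPERIMENTS WITH A FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An experimenter who plans each trial in the light of the earlier ones must keep some record of them. The record tells him what to try next and when to stop. If it is coarse, evidence is lost each time it is brought up to date, and the loss must be made good by further trials. We ask how many further trials are needed.

Consider a test between two hypotheses, with finitely many states of nature, finitely many experiments, and a cost $c$ per observation. Put $L=\log(1/c)$. Chernoff [3] found a procedure with risk at most $[1+o(1)]cL/I(\theta)$, where $I(\theta)$ is the value of a game between the experimenter and nature. He showed that no procedure whose risk is everywhere $O(cL)$ does better. The result was extended in [11], [15] and [16]. The term after $L/I(\theta)$ in the expected sample size was studied by Keener [10], by Lalley and Lorden [13], and recently by Peng and Cheng [17]. In all of this work the memory is unrestricted.

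Inference with $m$ memory states was studied by Hellman and Cover [8], who also treated the two-armed bandit [4]. These papers, like the recent [14], concern limiting performance when observations are free. Later work is surveyed in [2]. To our knowledge, the memory required by Chernoff's theorem has not been determined.

We prove that Chernoff's bound can be attained with $m$ memory states whenever $m/L\to\infty$. For this we assume only that the information numbers are finite and that distinct states of nature can be distinguished.

Our main result gives the remainder as a function of both $c$ and $m$. In the game for $\theta$, let $d$ be the number of alternatives which nature uses in its optimal strategies, and let $r$ be the dimension of the set of these strategies. Put

$$\rho_\theta(L,m)=L\left(\frac Lm\right)^{2/(d+2r)}+\begin{cases}1&\text{if } r=0,\\ \sqrt L&\text{if } r>0.\end{cases}\tag{1.1}$$

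Suppose that the log likelihood ratios have exponential moments and that a weakened form of Chernoff's positivity condition holds. For $m$ above a constant multiple of $L$, we construct one $m$-state procedure with error probabilities $O(c)$ and expected sample size at most $L/I(\theta)+O(\rho_\theta)$ for every $\theta$ (Theorem 1). Suppose also that the $d$ relevant log likelihood ratios have a bounded joint density. Then every $m$-state procedure with such error probabilities exceeds $L/I(\theta)$ by a constant multiple of $\rho_\theta$, apart from a bounded term (Theorem 2).

The last term of (1.1), which remains when memory is unlimited, is not new (see [5], [10], [13], [17]). The contribution here is the first term, with matching bounds. The steering in our procedure resembles the inward drift used in [13]. The lower bound adapts the state likelihood ratios of [8] and the convex functions used by Krylov [12] to estimate occupation times of diffusions.

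**2. Preliminaries on rounding one likelihood ratio.** This section and the next are heuristic, and the proofs do not use them.

Wald's test of two simple hypotheses keeps a log likelihood ratio between $-L$ and $L$. With $m$ memory states, this number can be stored on a grid of mesh $\delta\approx L/m$. Suppose that it is rounded at random, without bias, after each observation. Each rounding multiplies the mean of its exponential by $1+O(\delta^2)$. To preserve the error probabilities we subtract a multiple of $\delta^2$ each time.

Since the number of observations is of order $L$, the total loss is of order $L\delta^2=L^3/m^2$. This is the first term of (1.1) for $d=1$, $r=0$. It is negligible compared with $L$ when $m/L\to\infty$, and it is bounded when $m$ reaches $L^{3/2}$.

**3. A special problem with two nearest alternatives. Watching two channels.** An experiment yields two independent normal variables with variances $1/p$ and $1/(1-p)$. We test the hypothesis that the means are $\theta=(0,0)$ against the alternatives $(1,0)$ and $(0,1)$. Under $\theta$, the two information numbers are $p/2$ and $(1-p)/2$. Suppose that we can afford to lose $\epsilon$ per observation. Then both log likelihood ratios should be kept to an accuracy of $\sqrt\epsilon$, which takes about $1/\epsilon$ memory states for each unit square visited.

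If $p=1/4$ and $p=3/4$ are available, then $I(\theta)=1/4$, and nature's only optimal strategy is $(1/2,1/2)$. The experimenter can favor whichever ratio is behind. Their difference then tends to stay bounded, and about $L$ squares matter.

If only $p=1/2$ is available, then again $I(\theta)=1/4$, but every strategy of nature is optimal. The difference is now a random walk which cannot be steered. It can be confined to $[-B,B]$ by discarding surplus evidence at the ends, at a loss of about $1/B$ per observation. We must take $B\approx1/\epsilon$, and about $L/\epsilon$ squares matter.

TABLE 1

*Order of the memory needed for a relative excess $\epsilon$ at $\theta=(0,0)$*

| Available experiments | $I(\theta)$ | $d$ | $r$ | Memory states |
|---|---|---|---|---|
| $p=1/4,\ 3/4$ | $1/4$ | 2 | 0 | $L/\epsilon$ |
| $p=1/2$ | $1/4$ | 2 | 1 | $L/\epsilon^2$ |

In general we expect a factor $\epsilon^{-1/2}$ for each ratio which must be kept accurately, and a factor $\epsilon^{-1}$ for each direction which cannot be steered.

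**4. Formal description of the problem and of procedure M.** There are $s$ states of nature, divided between two nonempty hypotheses. Let $a(\theta)$ be the hypothesis which does not contain $\theta$. There are finitely many experiments. Given the past, the outcome of experiment $E$ has density $f(x,\theta,E)$. A wrong decision has a positive loss and a right one has none. The risk $R(\theta)$ is the expected loss plus $c\,\mathcal E_\theta N$, where $N$ is the sample size. We consider only procedures with finite risk at every $\theta$.

An *$m$-state procedure* has at most $m$ memory states, one of them initial, and a terminal state for each decision. In memory state $i$ it selects $E$ with probabilities depending only on $i$. Having observed $x$, it moves to a memory state or a terminal state with probabilities depending measurably on $(i,E,x)$. These rules may depend on $c$, but not on the time.

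Let
$$z(\theta,\varphi,E)=\log\frac{f(x,\theta,E)}{f(x,\varphi,E)},\qquad I(\theta,\varphi,E)=\mathcal E_\theta\, z(\theta,\varphi,E).$$
In Chernoff's game, nature selects $\varphi\in a(\theta)$ to minimize $I(\theta,\varphi,E)$ and the experimenter selects $E$ to maximize it. Let $I=I(\theta)$ be the value in mixed strategies. Let $Y$ be the set of nature's optimal strategies and $A$ the union of their supports. Put
$$d=|A|,\qquad r=\dim Y,\qquad \kappa=r+d/2 .$$
An experiment is *essential* for $\theta$ if some optimal strategy of the experimenter uses it. With $\theta$ fixed, write $z_\varphi=z(\theta,\varphi,E)$, $z=(z_\varphi)_{\varphi\in A}\in\mathbb R^d$ and $\mu_E=\mathcal E_\theta z$.

Of the following conditions, (A) is assumed throughout and the others only where stated.

(A) *All $I(\theta,\varphi,E)$ are finite, and for each pair $\theta\ne\varphi$ at least one is positive.*

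(B) *Every $z(\theta,\varphi,E)$ has, under $\theta$, a moment generating function which is finite near zero. For each pair $\theta\neq\varphi$, $I(\theta,\varphi,E)>0$ for some $E$ essential for $\theta$.*

(C) *Under $\theta$, the vector $z$ has a bounded density on $\mathbb R^d$ for each essential $E$.*

By (A), $I(\theta)>0$ and the possible distributions of each experiment are mutually absolutely continuous. The second part of (B) holds if all information numbers between distinct states are positive, as was assumed in [3]. The letters $b$ and $C$ denote positive constants which depend only on the model and may change from line to line.

We use the theorem of strict complementarity [6]: a finite game has a pair of optimal strategies, each of which gives positive weight to exactly the best replies to the other. Let $y^\circ,\lambda^\circ$ be such a pair for nature and the experimenter. Their supports are $A$ and the set of essential experiments. Regard $Y$ as a subset of $\mathbb R^d$, and let $\mathbf 1=(1,\dots,1)$.

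LEMMA 1: *Let $V$ be spanned by the vectors $\mu_E-I\mathbf 1$ with $E$ essential, and let $W$ be spanned by the differences of elements of $Y$. Then $\mathbf 1\notin V$, and $W$ is the orthogonal complement of $\mathbb R\mathbf 1+V$.*

PROOF: Every $y\in Y$ has $y\cdot\mathbf 1=1$ and $y\cdot\mu_E=I$ for essential $E$. Hence $y\perp V$, $\mathbf 1\notin V$, and $W\perp\mathbb R\mathbf 1+V$. Conversely, let $y\perp\mathbb R\mathbf 1+V$. The coordinates of $y^\circ$ are positive, and $y^\circ\cdot\mu_E<I$ for inessential $E$. Thus $y^\circ+\delta y\in Y$ for small $\delta$, and so $y\in W$. ∎

Each vector of $\mathbb R^d$ is therefore uniquely of the form $t\mathbf 1+v+w$ with $v\in V$ and $w\in W$. We use orthonormal coordinates in $V$ and $W$, and write
$$z=\xi\mathbf 1+\nu+\zeta,\qquad \nu\in V,\quad\zeta\in W.$$
Under $\theta$, every essential experiment has $\mathcal E\xi=I$ and $\mathcal E\zeta=0$.

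Assume (B), and let $J$ be the set of states of nature outside $A\cup\{\theta\}$. The affine map $\lambda\mapsto\sum\lambda_E\mu_E-I\mathbf 1$, on weights which sum to one over the essential experiments, has range $V$ and takes $\lambda^\circ$ to $0$. Also $\sum\lambda^\circ_EI(\theta,\varphi,E)$ is positive for $\varphi\in J$ and exceeds $I$ for $\varphi\in J\cap a(\theta)$. Hence we can fix $\beta>0$, numbers $M_\varphi\ge1$ with $M_\varphi=1$ on $a(\theta)$, and for each $v\in V$ a mixture $\lambda(v)\ge\lambda^\circ/2$ of essential experiments, such that under $\theta$ and $\lambda(v)$
$$\mathcal E\xi=I,\qquad \mathcal E\zeta=0,\qquad \mathcal E\nu=-\beta v/|v|,\qquad \mathcal E M_\varphi z_\varphi\ge I+2\beta\quad(\varphi\in J).\tag{4.1}$$
Here $v/|v|$ means $0$ if $v=0$.

A *run for $\theta$* keeps a register $(t,v,w,u)$, initially zero, where $u=(u_\varphi)_{\varphi\in J}$ is nonnegative. The *score* against $\varphi$ is
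$$X_\varphi=t+v_\varphi+w_\varphi\quad(\varphi\in A),\qquad X_\varphi=t-u_\varphi\quad(\varphi\in J).$$
The run involves small constants $q,\epsilon_0$ and a large constant $K$, all fixed in Section 5, and a parameter $\epsilon\in[1/L,\epsilon_0]$. Put
$$X=\min_{\varphi\neq\theta} X_\varphi,\qquad H=|v|+\max_J u_\varphi,\qquad G=e^{q|v|}+\sum_J e^{qu_\varphi},$$
an empty maximum being zero. Then
$$|t-X|\le H+|w|,\qquad G\ge e^{qH/2}.\tag{4.2}$$
Let $\bar H$ be the least multiple of $\beta$ with $e^{q\bar H}\ge1/\epsilon$. At each step the run selects an experiment according to $\lambda(v)$ and then performs three operations.

(a) *Add.* Add $\xi,\nu,\zeta$ to $t,v,w$. Replace $u_\varphi$ by the least nonnegative multiple of $\beta$ which is at least $u_\varphi+\xi-M_\varphi z_\varphi$.

(b) *Trim.* Where necessary, move $v$, $w$ and each $u_\varphi$ straight toward zero until $|v|\le\bar H$, $|w|\le1/\epsilon$ and $u_\varphi\le\bar H$. Subtract from $t$ the sum of the distances moved.

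(c) *Round.* With the present value of $G$, let $\delta$ be the largest of $1,\frac12,\frac14,\dots$ for which $\delta^2\le\epsilon G$. Subtract $d\delta^2$ from $t$. Round the $d$ coordinates of $(t,v,w)$ at random to adjacent multiples of $\delta$, independently and without bias.

The run ends in *success* when $X\ge L$ and in *failure* when $X\le-K$. The grid in (c) is coarse where $H$ is large. Such values will seldom occur, and this choice avoids a logarithmic factor in the memory.

Procedure M is the following. *Make runs for the $s$ states of nature in cyclic order until one succeeds, and accept the hypothesis containing that state.* Nothing is kept from a run which fails. The values of $\epsilon$ for the different runs are given in (5.4).

**5. Memory and risk of procedure M.** We assume (B) through Theorem 1. We first count the memory states. We then show that a run for a false state ends quickly, and that a run for the true state loses $O(\epsilon)$ per observation.

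LEMMA 2: *While a run continues, its register lies in a fixed set of at most $C_1L\epsilon^{-\kappa}$ points, where $C_1$ depends only on the model.*

PROOF: Rounding moves $v$ and $w$ by at most $\sqrt d$. Thus $H\le2\bar H+\sqrt d$ and $|w|\le1/\epsilon+\sqrt d$, and (4.2) gives $|t|\le CL$. So $(t,w)$ lies in one of at most $CL\epsilon^{-r}$ unit cubes.

Fix such a cube, a unit cube for $v$, and a value of $u$. This determines $H$ to within a constant. By (4.2), every register value in this region was produced with a mesh $\delta\ge b\min(1,\epsilon^{1/2}e^{qH/4})$. The grids are nested, so there are at most $C(1+\epsilon^{-d/2}e^{-qH/4})$ such values. Summing over $u$ and the cubes for $v$ gives at most
$$C(1+\bar H)^s+C\epsilon^{-d/2}\le C\epsilon^{-d/2}.\qquad∎$$

LEMMA 3: *If $\varphi\ne\theta$ is true, a run for $\theta$ has expected length at most $C$. If $\varphi\in a(\theta)$, it succeeds with probability at most $c$.*

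PROOF: Operation (a) raises $X_\varphi$ by at most $M_\varphi z_\varphi$, and (b) does not raise it. The rounding error in $X_\varphi$ is a sum of at most $d$ independent centered variables, each confined to an interval of length $\delta$. By Hoeffding's lemma [9], its moment generating function at $x\in[0,1]$ is at most $e^{x^2d\delta^2/8}\le e^{xd\delta^2}$. The subtraction in (c) cancels this factor. Hence one step multiplies $e^{xX_\varphi}$, in conditional mean, by at most $\mathcal E_\varphi e^{xM_\varphi z_\varphi}$.

For $x=1/(2M_\varphi)$ this factor is at most $1-b$, by (B) and $\lambda(v)\ge\lambda^\circ/2$. The run therefore outlasts $n$ steps with probability at most $e^{K/2}(1-b)^n$. For $\varphi\in a(\theta)$ and $x=1$ the factor is one. Then $e^{X_\varphi}$ is a positive supermartingale starting at one, and it reaches $e^L$ with probability at most $e^{-L}=c$. ∎

In the next three lemmas $\theta$ is true, and the register is updated forever, regardless of success or failure. A subscript $n$ denotes the value after $n$ steps, and $\mathcal E_n$ is expectation given these steps.

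Say that a sequence has *light steps* if each increment is bounded in size by $C(1+\sum_{\varphi\ne\theta}|z_\varphi|)$, evaluated at the current observation, with $C$ independent of $q$ and $\epsilon$. Before each step the register exceeds the limits in (b) by at most $\sqrt d$. Hence $t,v,w,u$ have light steps, and the same bound holds for each operation separately. By (B), light steps have uniformly bounded exponential moments of some positive order.

Let $h_\epsilon(w)$ be Huber's function, equal to $\epsilon|w|^2/2$ for $|w|\le1/\epsilon$ and to $|w|-1/(2\epsilon)$ otherwise. Its gradient is bounded by one and has Lipschitz constant $\epsilon$. Put $T=t-h_\epsilon(w)$. This also has light steps.

LEMMA 4: *For a sufficiently small fixed $q$,*
$$\mathcal E_nG_{n+1}\le(1-b)G_n+C,\tag{5.1}$$
$$\mathcal E_n(T_{n+1}-T_n)\ge I-C\epsilon G_n.\tag{5.2}$$

PROOF: For (5.1) we use a standard drift argument (compare [7]). By (4.1),
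$$\mathcal E_n|v_{n+1}|^2\le|v_n|^2-2\beta|v_n|+C,$$
so that $\mathcal E_n|v_{n+1}|\le|v_n|-\beta+C/|v_n|$. The increment of $u_\varphi$ is at most $\max(-u_\varphi,\ \xi-M_\varphi z_\varphi+\beta)$, and the second entry has mean at most $-\beta$. Thus each of $|v|$ and $u_\varphi$ has mean increment at most $-\beta/2$ whenever it exceeds a certain constant. For such an increment $\Delta$ and small $q$,
$$\mathcal E_ne^{q\Delta}\le1-q\beta/2+Cq^2\le1-q\beta/4.$$
Below that constant, the corresponding term of $\mathcal E_nG_{n+1}$ is bounded. This proves (5.1).

By (4.1), operation (a) raises $T$ by at least $I-C\epsilon$ in the mean. Trimming $w$ lowers $t$ and $h_\epsilon(w)$ equally. Since $(x-\bar H)^+\le\epsilon e^{qx}/q$, trimming $v$ and $u$ costs at most $\epsilon G/q$, with $G$ evaluated after (a). Operation (c) costs at most $d\epsilon G+d\epsilon/2$ in the mean, with $G$ evaluated after (b). Both intermediate values of $G$ have conditional mean at most $CG_n$, and $G_n\ge1$. This proves (5.2). ∎

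For a fixed $\epsilon_1$, the mean increment of $h_{\epsilon_1}(w)$ is at most $C\epsilon_1$, because (a) and (c) add centered vectors to $w$ and (b) shortens it. Choose $\epsilon_1$ so that $C\epsilon_1\le I/2$, and put $T'=T-h_{\epsilon_1}(w)$. Then both $T$ and $T'$ have light steps and mean increments at least $I/2-C\epsilon G_n$.

LEMMA 5: *There are $\gamma\in(0,q/4]$ and $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\chi(x)$ is $e^{-\gamma x}$ or $e^{-\gamma|x-x_0|}$, then*
$$\mathcal E\sum_{n\ge0}G_n\chi(T_n)\le C,$$
*uniformly in $x_0$. The same holds with $T'$ in place of $T$.*

PROOF: Let $F(x)=\int_x^\infty\chi$. We have $|\chi(x+y)-\chi(x)|\le\gamma|y|e^{\gamma|y|}\chi(x)$. Hence for small $\gamma$, with constants independent of $\gamma$,
$$\mathcal E_nF(T_{n+1})-F(T_n)\le\chi(T_n)[-I/2+C\epsilon G_n+C\gamma],$$
$$\mathcal E_nG_{n+1}\chi(T_{n+1})-G_n\chi(T_n)\le\chi(T_n)[-bG_n+C+C\gamma G_n].$$
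Multiply the second inequality by $b_1=I/(4C)$ and add it to the first. Taking $\gamma$ and then $\epsilon_0$ small, we find that $F(T_n)+b_1G_n\chi(T_n)$ decreases in conditional mean by at least $\frac12bb_1G_n\chi(T_n)$. This quantity is positive, and its initial value is at most $2/\gamma+b_1s$. The bound follows by summation. The proof for $T'$ is the same. ∎

Let $B=1/\epsilon+\sqrt d$ if $r>0$ and $B=0$ if $r=0$, so that $|w_n|\le B$.

LEMMA 6: *For $K$ large and $\epsilon_0$ small, a run for the true state succeeds with probability $p\ge1/2$, and its length $\tau$ satisfies*
$$\mathcal E\tau\le pL/I+C(\epsilon L+B+1).$$

PROOF: By (4.2), $T'\le t-|w|+C\le X+H+C$. Hence $e^{-\gamma X}\le CGe^{-\gamma T'}$, and Lemma 5 gives $\mathcal E\sum_ne^{-\gamma X_n}\le C$. Thus $X_n\to\infty$, $\tau$ is finite, and failure has probability at most $Ce^{-\gamma K}$. This $C$ does not depend on $K$, and we fix $K$ to make the bound at most $1/2$.

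Let $\tau_n=\min(\tau,n)$. Summing (5.1) gives $\mathcal E\sum_{i<\tau_n}G_i\le C(1+\mathcal E\tau_n)$. Then (5.2) gives
$$(I-C\epsilon)\,\mathcal E\tau_n\le\mathcal ET_{\tau_n}+C.\tag{5.3}$$
To bound the right side, define
$$O_1=\sum_n(T_{n+1}-L-B)^+\,1\{T_n\le L+B+H_n\},\qquad O_2=\sum_n(T_n-B)^+\,1\{T_n\le B+H_n\}.$$
For $y\le H_n$ we have $e^{\gamma y}\le e^{2\gamma H_n}e^{-\gamma|y|}\le G_ne^{-\gamma|y|}$. Since $y^+\le e^{\gamma y}/\gamma$ and $T$ has light steps, Lemma 5 with $x_0=L+B$ and with $x_0=B$ yields $\mathcal E(O_1+O_2)\le C$.

Now $T\le X+H+B$. Moreover $X_n<L$ for $n<\tau$, and $X_\tau<0$ in case of failure. Therefore
$$T_{\tau_n}\le L+B+O_1,\qquad T_\tau\le L\,1\{\text{success}\}+B+O_1+O_2 .$$
By Fatou's lemma, $\limsup\mathcal ET_{\tau_n}\le pL+B+C$. The lemma follows from (5.3). ∎

These lemmas yield

THEOREM 1: *Assume* (A) *and* (B). *There is a constant $C$ such that, for all sufficiently small $c$ and all $m\ge CL$, procedure M can be carried out with $m$ memory states, has error probabilities at most $2sc$, and satisfies*
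$$R(\theta)\le c\left[\frac L{I(\theta)}+C\rho_\theta(L,m)\right]\qquad\text{for all }\theta.$$

PROOF: In the runs for $\theta$ take
$$\epsilon=\max\{(C_1sL/m)^{1/\kappa},\ \epsilon_*\},\tag{5.4}$$
where $\epsilon_*=1/L$ if $r=0$ and $\epsilon_*=L^{-1/2}$ if $r>0$. Then $\epsilon\le\epsilon_0$ when $L$ and $m/L$ are large. By Lemma 2, each of the $s$ kinds of run needs at most $m/s$ memory states. Also $\epsilon L+B+1\le C\rho_\theta(L,m)$.

Let $\theta$ be true. Each cycle of runs which is begun ends the procedure with conditional probability at least $p$. The expected number of cycles is thus at most $1/p\le2$. By Lemma 3, a cycle has conditional expected length at most $\mathcal E\tau+C$, and it produces an error with conditional probability at most $sc$. Hence the error probability is at most $2sc$, and Lemma 6 gives
$$\mathcal EN\le(\mathcal E\tau+C)/p\le L/I+C\rho_\theta(L,m).\qquad∎$$

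COROLLARY 1: *Assume only* (A). *If $m/L\to\infty$ as $c\to0$, there are $m$-state procedures with $R(\theta)\le[1+o(1)]cL/I(\theta)$ for all $\theta$.*

PROOF: Fix $\eta\in(0,1)$. An information number is the supremum of those obtained from finite partitions of the outcome space, and refining a partition does not decrease it [18]. Choose for each experiment a finite partition which retains a fraction $1-\eta$ of all its information numbers.

Replace $E$ by the following experiment. Perform $E$ with probability $1-\eta$, and otherwise an experiment chosen uniformly. Record the experiment performed and the cell of its outcome. The new model has bounded log likelihood ratios and positive information numbers, so it satisfies (B). Its game has value at least $(1-\eta)^2I(\theta)$.

An $m$-state procedure for the new model is also one for the old, since the nominal experiment can be redrawn, given the one performed, as part of the transition. Apply Theorem 1, in which now $\rho_\theta=o(L)$, and let $\eta\to0$ sufficiently slowly. ∎

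**6. Optimality of procedure M for a given memory.** The next theorem shows that under (C) the remainder in Theorem 1 has the right order.

THEOREM 2: *Assume* (A) *and* (B), *and let* (C) *hold at $\theta$. If $m\ge\Lambda\ge1$, every $m$-state procedure whose error probabilities are all at most $e^{-\Lambda}$ satisfies*
$$\mathcal E_\theta N\ge\frac{\Lambda}{I(\theta)}+b\,\rho_\theta(\Lambda,m)-C.$$
*In particular, if $m\ge L$ and the error probabilities are $O(c)$, then*
$$R(\theta)\ge c\left[\frac L{I(\theta)}+b\,\rho_\theta(L,m)-O(1)\right].$$
*If we assume instead only that $R(\varphi)=O(cL)$ for all $\varphi$, this holds with $O(\log L)$ in place of $O(1)$.*

We shall use three lemmas, none of which requires (C). The first places the memory states of an arbitrary procedure in $\mathbb R^d$, in such a way that an efficient procedure must nearly follow the log likelihood ratios. The second shows that its time must be spread over many cubes. The third counts the memory states near each cube.

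Unless otherwise indicated, probabilities and expectations refer to $\theta$, and sums over $n$ run from $1$ to $N$. Let $z_n$ be the value of $z$ at step $n$, and let $N'$ be the number of inessential experiments performed. Put
$$D=I\,\mathcal EN-\Lambda+3.$$
By strict complementarity,
$$\mathcal E\sum_n y^\circ\cdot z_n\le I\,\mathcal EN-b\,\mathcal EN'.\tag{6.1}$$

Let $U_n$ be the state of the procedure after $n$ steps. By duplicating the initial state, we may suppose that it is never re-entered. With the terminal states there are then at most $m+3$ states. Let $\Gamma_\varphi(i)$ be the expected number, under $\varphi$, of times $0\le n\le N$ at which $U_n=i$. It is finite, and whether it vanishes does not depend on $\varphi$. Discard the states where it does. Define
$$\ell(i)=\left(\log\frac{\Gamma_\theta(i)}{\Gamma_\varphi(i)}\right)_{\varphi\in A},\qquad \eta_n=\ell(U_{n-1})+z_n-\ell(U_n).$$
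Note that $\ell(U_0)=0$. Let $g(x)=e^{-x}-1+x$, so that $g(x)\ge b\min(|x|,x^2)$.

LEMMA 7: *For each $\varphi\in A$ and each real function $F$ of the state,*
$$\mathcal E\sum_nF(U_n)\,\eta_{n\varphi}=\mathcal E\sum_nF(U_n)\,g(\eta_{n\varphi}).\tag{6.2}$$
*Moreover $D\ge1$, and if $w_N$ is the component of $\ell(U_N)$ in $W$, then*
$$\mathcal EN'+\mathcal E|w_N|+\mathcal E\sum_n\sum_{\varphi\in A}g(\eta_{n\varphi})\le CD.\tag{6.3}$$

PROOF: Let $P_\varphi(i,j)$ be the transition probabilities under $\varphi$. The factor $e^{-z_{n\varphi}}$ changes the law of the $n$th outcome from $\theta$ to $\varphi$. Thus for any state $j$ other than the initial one, with $i$ ranging over the nonterminal states,
$$\mathcal E\sum_ne^{-\eta_{n\varphi}}1\{U_n=j\}=e^{\ell_\varphi(j)}\sum_i\Gamma_\theta(i)e^{-\ell_\varphi(i)}P_\varphi(i,j)=e^{\ell_\varphi(j)}\Gamma_\varphi(j)=\Gamma_\theta(j).$$
Hence $\mathcal E\sum_nF(U_n)(e^{-\eta_{n\varphi}}-1)=0$, which is (6.2). The sums converge absolutely because $\ell$ is bounded and $\mathcal EN<\infty$.

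Let $\alpha_\varphi\le e^{-\Lambda}$ be the error probability under $\varphi$. At the terminal state which is correct for $\theta$,
$$\ell_\varphi=\log[(1-\alpha_\theta)/\alpha_\varphi]=\Lambda-1+k_\varphi,\qquad k_\varphi\ge0 .$$
At the other terminal state, $\log\alpha_\theta\le\ell_\varphi\le\log\alpha_\theta+1$. Since $\alpha_\theta\Lambda$ and $-\alpha_\theta\log\alpha_\theta$ are at most $1/e$, we have
$$\mathcal E\ell_\varphi(U_N)\ge\Lambda-2+k_\varphi/2.$$
Since $W\perp\mathbf 1$, we also have $\mathcal E|w_N|\le\sum k_\varphi+\sqrt d$. Now (6.2) with $F=1$ gives
$$\mathcal E\sum_nz_{n\varphi}=\mathcal E\ell_\varphi(U_N)+\mathcal E\sum_ng(\eta_{n\varphi}).\tag{6.4}$$
Averaging with the weights $y^\circ_\varphi$ and using (6.1), we obtain
$$D\ge1+b\,\mathcal EN'+\sum_{\varphi\in A} y^\circ_\varphi\Big[k_\varphi/2+\mathcal E\sum_ng(\eta_{n\varphi})\Big].$$
All the weights are positive, and (6.3) follows. ∎

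If $\zeta$ has a nonsingular covariance matrix on $W$ for every essential experiment, put $r'=r$. This is the case under (C). Otherwise put $r'=0$ and omit the coordinates $w$ and $\zeta$ in the next two lemmas. We regard $\mathbb R^0$ as a point of volume one. Let $x_n\in\mathbb R^{1+r'}$ consist of the coordinates $(t,w)$ of $\ell(U_n)$.

LEMMA 8: *Let $S$ be a finite subset of $\mathbb Z^{1+r'}$. Let $N_S$ be the number of steps $n$ at which the experiment is essential and $x_{n-1}\in S+[0,1)^{1+r'}$. Then for every $\sigma\ge1$,*
$$\mathcal EN_S\le C(\sigma D+|S|\sigma^{-r'}).$$

PROOF: We construct a function $\Phi(t,w)$, nondecreasing in $t$ and convex in $w$, which gains a fixed amount in the mean at each of these steps.

*Construction.* Let $S_j=\{w:(j,w)\in S\}$ and $\Omega=\{p\in\mathbb R^{r'}:|p|\le\sigma\}$. We define convex functions $\psi_j^*$ on $\Omega$ by downward induction, and put
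$$\psi_j(w)=\max_{p\in\Omega}\,[p\cdot w-\psi_j^*(p)].$$
For $j$ beyond all first coordinates of $S$, let $\psi_j^*=0$. Given $\psi^*_j$, let
$$\psi^*_{j-1}(p)=\max\Big\{\psi^*_j(p),\ \max_{w\in S_j}\,[p\cdot w-\psi_j(w)+\delta_w]\Big\},\tag{6.5}$$
where the numbers $\delta_w\in[0,1]$ are chosen to minimize $\int_\Omega\psi^*_{j-1}-2\sum\delta_w$.

The choice $\delta_w\equiv0$ would give $\psi^*_{j-1}=\psi^*_j$. It follows that
$$\psi^*_j\le\psi^*_{j-1}\le\psi^*_j+1,\qquad \int_\Omega\psi^*_{j-1}\le\int_\Omega\psi^*_j+2|S_j|.$$
By convexity, $\psi_j^*(0)$ is at most the average of $\psi_j^*$ over $\Omega$. Hence for all $j$,
$$0\le\psi_j-\psi_{j-1}\le1,\qquad -C|S|\sigma^{-r'}\le\psi_j(w)\le\sigma|w|,\tag{6.6}$$
and $\psi_j$ is convex with Lipschitz constant $\sigma$.

Fix $w\in S_j$, and let a bar denote the average over the unit ball about $w$. We claim that
$$[\bar\psi_j-\bar\psi_{j-1}]+[\bar\psi_{j-1}-\psi_{j-1}(w)]\ge b.\tag{6.7}$$
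Both brackets are nonnegative. By (6.5), $\psi_{j-1}(w)\le\psi_j(w)-\delta_w\le\bar\psi_j-\delta_w$, which settles the case $\delta_w=1$.

If $\delta_w<1$, the right derivative with respect to $\delta_w$ of the quantity minimized is nonnegative. This says that the term for $w$ attains the maximum in (6.5) on a set of volume at least two. In particular $r'>0$, and the set contains points $p,p'$ with $|p-p'|\ge1$. Each point of the set is a subgradient of $\psi_{j-1}$ at $w$. The second bracket is therefore at least the average of $\max(p\cdot y,\,p'\cdot y)$ over $|y|\le1$, which is at least $b$. This proves (6.7).

*Smoothing.* For a small $\gamma>0$, chosen afresh below, let $k(x)$ be the probability density on $\mathbb R^{1+r'}$ proportional to $\exp(-\gamma\sqrt{1+|x|^2})$. Then $|\nabla k|\le\gamma k$. Let $\Phi$ be the convolution of $k$ with the function $(t,w)\mapsto\psi_{\lfloor t\rfloor}(w)$. Its derivative in $t$ is
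$$\Phi_t(x)=\sum_j\int k(x-(j,w))\,[\psi_j(w)-\psi_{j-1}(w)]\,dw .$$
Its Hessian $\Phi_{ww}$ in $w$ is the convolution of $k$ with a nonnegative definite matrix measure. Consequently
$$|\nabla\Phi_t|\le\gamma\Phi_t,\qquad\Phi_t(x+y)\le e^{\gamma|y|}\Phi_t(x),\qquad\Phi_{ww}(x+y)\ge e^{-\gamma|y|}\Phi_{ww}(x).$$

Let $Z=(\xi,\zeta)$ come from an essential experiment, so that $\mathcal EZ=(I,0)$. Taylor's formula and these inequalities give
$$\mathcal E\Phi(x+Z)-\Phi(x)\ge\Phi_t(x)\big[I-3\gamma\,\mathcal E(|Z|^2e^{\gamma|Z|})\big]+\tfrac12\,\mathcal E\big[e^{-\gamma|Z|}\,\zeta\cdot\Phi_{ww}(x)\zeta\big].$$
Using (B), fix $\gamma$ so that the first bracket is at least $I/2$. Since $\zeta$ is nonsingular,
$$\mathcal E\Phi(x+Z)-\Phi(x)\ge b\,[\Phi_t(x)+\operatorname{tr}\Phi_{ww}(x)]\ge0.\tag{6.8}$$

Suppose that $x$ lies in the unit cube at $(j,w)\in S$. The kernel $k$ is bounded below on bounded sets. So $\Phi_t(x)$ is at least $b$ times the first bracket of (6.7). Likewise $\operatorname{tr}\Phi_{ww}(x)$ is at least $b$ times the mass of the Laplacian of $\psi_{j-1}$ in the ball of radius two about $w$.

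This mass is at least $b$ times the second bracket. Indeed, for a smooth convex $\psi$, the integral of the Laplacian over the unit ball about $w$ equals the integral of the radial derivative over its boundary. That derivative is at least $\psi-\psi(w)$, and the mean of $\psi$ over the sphere is at least its mean over the ball. The general case follows by mollification. Thus the bound in (6.8) is at least $b$ on $S+[0,1)^{1+r'}$.

*Summation.* All first and second derivatives of $\Phi$ are bounded by $C\sigma$. For an inessential experiment, the left side of (6.8) is therefore at least $-C\sigma$. Let $\tilde\eta_n$ consist of the coordinates $(t,w)$ of $\eta_n$, so that $x_{n-1}+Z_n=x_n+\tilde\eta_n$. Then
$$\begin{aligned}b\,\mathcal EN_S-C\sigma\,\mathcal EN'&\le\mathcal E\sum_n[\Phi(x_{n-1}+Z_n)-\Phi(x_{n-1})]\\&=\mathcal E\Phi(x_N)-\Phi(0)+\mathcal E\sum_n[\Phi(x_n+\tilde\eta_n)-\Phi(x_n)].\end{aligned}$$
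By (6.6) and (6.3), $\mathcal E\Phi(x_N)-\Phi(0)\le C\sigma D+C|S|\sigma^{-r'}$. In the last sum,
$$\Phi(x_n+\tilde\eta_n)-\Phi(x_n)\le\nabla\Phi(x_n)\cdot\tilde\eta_n+C\sigma\min(|\eta_n|,|\eta_n|^2).$$
The linear term has the form $\sum_\varphi F_\varphi(U_n)\eta_{n\varphi}$ with $|F_\varphi|\le C\sigma$, so (6.2) applies to it. The other term is at most $C\sigma\sum_\varphi g(\eta_{n\varphi})$. By (6.3), the last sum has expectation at most $C\sigma D$. Since also $\mathcal EN'\le CD$, the lemma follows. ∎

Let $Q(\delta)$ be the supremum of $P\{|z-x|\le\delta\}$ over $x\in\mathbb R^d$ and essential experiments.

LEMMA 9: *There are constants $b_0,K_1>0$ such that, if $D\le b_0\Lambda$, then*
$$m\ge\frac{b\,\Lambda\,(\Lambda/D)^{r'}}{Q\big(K_1\sqrt{D/\Lambda}\big)}.$$

PROOF: Put $\delta=K_1\sqrt{D/\Lambda}$. We shall fix $K_1$ first and then take $b_0$ small, so that in particular $\delta\le1$. Choose $K_2$ so that $P\{|z|\le K_2\}\ge3/4$ for every experiment. Call $j$ a *neighbor* of $i$ if $|\ell(j)-\ell(i)|\le K_2+1$. Call $i$ *rich* if it has at least $1/[4Q(\delta)]$ neighbors.

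Suppose that an essential experiment is performed at a state $i$ which is not rich. With probability at least $1/2$, we have $|z|\le K_2$ and $\ell(i)+z$ is farther than $\delta$ from $\ell(j)$ for every neighbor $j$. In that event $|\eta_n|\ge\delta$, whatever the next state may be. By (6.3), the expected number of essential steps from states which are not rich is at most $CD/\delta^2=C\Lambda/K_1^2$. Fix $K_1$ to make this at most $\Lambda/(4I)$.

Now $\mathcal EN\ge(\Lambda-2)/I$, $\mathcal EN'\le CD$ and $1\le D\le b_0\Lambda$. For small $b_0$, the expected number of essential steps from rich states is thus at least $\Lambda/(2I)$. Let $S$ index the unit cubes which contain the coordinates $(t,w)$ of some rich state. Lemma 8 gives
$$\Lambda/(2I)\le C(\sigma D+|S|\sigma^{-r'}).$$
Take $\sigma=\Lambda/(4ICD)$, which is at least one for small $b_0$. Then $|S|\ge b\Lambda(\Lambda/D)^{r'}$.

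Select one rich state for each cube of $S$. Any state is a neighbor of at most $C$ of those selected. Hence $C(m+3)\ge|S|/[4Q(\delta)]$, and the lemma follows. ∎

PROOF OF THEOREM 2: It suffices to show that $D\ge b\rho_\theta(\Lambda,m)$. Since $\rho_\theta(\Lambda,m)\le2\Lambda$, we may assume that $D\le b_0\Lambda$, with the constant $b_0$ as small as we please. By (C), $r'=r$ and $Q(\delta)\le C\delta^d$. Lemma 9 gives $m\ge b\Lambda(\Lambda/D)^\kappa$, that is,
$$D\ge b\,\Lambda(\Lambda/m)^{1/\kappa}.$$
As $D\ge1$, it remains to show that $D\ge b\sqrt\Lambda$ if $r>0$. This part does not depend on the restriction of memory, and we include it for completeness.

Let $\Sigma_n=z_1+\dots+z_n$. Bound $(\Lambda-\Sigma_{N\varphi})^+$ by $e^{\Lambda-\Sigma_{N\varphi}}$ when the decision is correct, and by $\Lambda+e^{-\Sigma_{N\varphi}}$ when it is not. A change of measure then gives $\mathcal E(\Lambda-\Sigma_{N\varphi})^+\le3$. With (6.1) we obtain
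$$\sum_{\varphi\in A} y^\circ_\varphi\,\mathcal E|\Sigma_{N\varphi}-\Lambda|+b\,\mathcal EN'\le D+3.\tag{6.9}$$
Take a unit vector $y\in W$, and let $\Xi_n$ be the sum of $y\cdot z_i$ over the essential steps $i\le n$. This is a martingale. Since $y\perp\mathbf 1$, (6.9) shows that $\mathcal E|\Xi_N|\le CD$.

Let $n_0=\lceil8\,\mathcal EN\rceil\le C\Lambda$ and $\tau=\min(N,n_0)$. The event that the hypothesis of $\theta$ is accepted by time $n_0$ has probability at least $1/2$ under $\theta$, and at most $e^{-\Lambda}$ under $\varphi\in A$. The information in the data is at least that in this event, so
$$\mathcal E\Sigma_{\tau\varphi}\ge\Lambda/2-\log2.$$
For small $b_0$, the expected number of essential steps up to $\tau$ is therefore at least $b\Lambda$. Each has variance at least $b$, by (C), so $\mathcal E\Xi_\tau^2\ge b\Lambda$. The increments have bounded conditional fourth moments, so $\mathcal E\Xi_\tau^4\le Cn_0^2\le C\Lambda^2$. Optional sampling and Hölder's inequality give
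$$CD\ge\mathcal E|\Xi_N|\ge\mathcal E|\Xi_\tau|\ge(\mathcal E\Xi_\tau^2)^{3/2}(\mathcal E\Xi_\tau^4)^{-1/2}\ge b\sqrt\Lambda .$$
This proves the first assertion. The other two follow on taking $\Lambda=L-O(1)$ and $\Lambda=L-\log L-O(1)$. ∎

COROLLARY 2: *Assume* (A) *and* (B). *Suppose that for some $\theta$ the distribution of $z$ has no atoms under any essential experiment. Then $m$-state procedures with $R(\varphi)\le[1+o(1)]cL/I(\varphi)$ for all $\varphi$ exist if and only if $m/L\to\infty$.*

PROOF: Sufficiency is Corollary 1. Conversely, for such procedures we may take $\Lambda=L-\log L-O(1)$, and then $D=o(L)$. In the absence of atoms, $Q(\delta)\to0$ as $\delta\to0$. Lemma 9 gives $m/L\to\infty$. ∎

COROLLARY 3: *Assume* (A), (B), *and* (C) *at every $\theta$. Fix a priori probabilities $\pi_\theta>0$, on which the constants may now depend, and put $\rho=\max_\theta\rho_\theta(L,m)$. For small $c$ and $m\ge CL$, the infimum $\mathcal B(c,m)$ of the Bayes risks of $m$-state procedures satisfies*
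$$b\rho-C\le\frac{\mathcal B(c,m)}c-L\sum_\theta\frac{\pi_\theta}{I(\theta)}\le C\rho.$$
*Suppose also that $r=0$ for every $\theta$, and let $d^*$ be the largest value of $d$. Then $\mathcal B(c,m)$ is within $O(c)$ of the unrestricted Bayes risk if and only if $m/L^{1+d^*/2}$ stays bounded away from zero as $c\to0$.*

PROOF: The upper bound is Theorem 1. For the lower bound we need consider only procedures with Bayes risk at most $CcL$. Write the largest of $c$ and the error probabilities as $ce^x$, so that $0\le x\le\log L+C$. The errors contribute at least $bc(e^x-1)$ to the Bayes risk. By Theorem 2 with $\Lambda=L-x$, sampling contributes at least
$$c\Big[L\sum\pi_\theta/I(\theta)+b\rho-Cx-C\Big].$$
Since $b(e^x-1)-Cx$ is bounded below, the lower bound follows.

Inequality (6.9) holds for arbitrary procedures and gives $D\ge-3$. The same argument thus shows that the unrestricted Bayes risk is at least $c[L\sum\pi_\theta/I(\theta)-C]$. If every $r=0$, Theorem 1 with $m$ large shows that this is correct to within $O(c)$. Finally, $\rho$ is then bounded exactly when $m/L^{1+d^*/2}$ is bounded away from zero. Values $m<CL$ are covered because $\mathcal B(c,m)$ is nonincreasing in $m$. ∎

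**7. Further remarks.**

1. Both problems of Section 3 satisfy (A), (B) and (C). Theorems 1 and 2 therefore confirm Table 1, for error probabilities $O(c)$ and $CL^{-1/2}\le\epsilon\le b$. The value of Chernoff's game thus does not determine the memory required.

2. Some condition on the distributions is needed in Theorem 2 and Corollary 2. In testing whether a success probability is $p$ or $1-p$, Wald's test has only $O(L)$ memory states and loses nothing by rounding.

3. The factor due to $r$ does not require densities. Under (B), if $\zeta$ is nonsingular for each essential experiment, Lemma 9 gives $m\ge b\Lambda(\Lambda/D)^r$ for $D\le b_0\Lambda$, even when the data are discrete.

4. We have not found the exact order in general when (C) fails, nor the constant in front of $\rho_\theta$. We also do not know whether the exponential moments in Theorems 1 and 2 can be replaced by the finite variances assumed in [3]. Corollary 1 needs neither.

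5. Equation (6.4) expresses exactly the information lost in passing from the data to the decision. Exact accounts of such losses, without a restriction on memory, are developed in [1]. The balance between an error $\delta^2$ and $\delta^{-d}$ points is familiar from the theory of quantization [19]. Here $d$ counts only the alternatives used by nature, and the others affect only the constants.

6. As in [8], we count only what is carried from one observation to the next. Randomization and the computation of a transition are free. A procedure which needs a clock must keep it in its memory.
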